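# Policy Gradient with Momentum Finds Second-Order Stationary Points in Polynomial Time, Even When Its Noise Is Degenerate

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-based reinforcement learning (RL) aims at a maximum of a non-concave objective, so its algorithms must get past saddle points. Existing polynomial guarantees inject perturbations, use Hessian information, or assume that the sampling noise excites the directions of escape. We show that momentum can replace all three. Consider mini-batch REINFORCE with heavy-ball momentum, a constant step-size, a random initial position and velocity, and a momentum coefficient drawn at each step from a short interval. For every smooth policy class and nonnegative rewards, it finds an approximate second-order stationary point (SOSP) with polynomially many samples. The Fisher information may be singular, and no strict saddle property is needed. Without momentum, we exhibit a two-action problem with $p$ parameters on which REINFORCE needs $2^{p-1}$ iterations. The upper bound also covers ordinary stochastic gradients and exact gradients, so it separates momentum from gradient ascent exponentially. The proof is an entropy count: near a saddle point the iterates must gain entropy much faster than weak friction can remove it.

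## 1 Introduction

Policy gradient methods (Williams, 1992) improve a parameterized policy by following sampled gradients of the expected return. They apply to any differentiable policy class. Since the return is not concave, a point with a small gradient may be a saddle point. Zhang et al. (2020) and Yang, Zheng and Pan (2021) therefore measure convergence by second-order stationarity. The latter report a cost of $\widetilde{\mathcal O}(\epsilon^{-9/2})$ for REINFORCE.

These analyses need the sampling noise to push the iterate off each saddle point. They obtain this from a uniform lower bound on the Fisher information. That bound fails for tabular softmax policies and for every policy with redundant parameters. At a saddle point created by a symmetry of the parameterization, the noise can vanish in exactly the direction of escape.

One might hope that random initialization suffices. Gradient descent from a random point does avoid strict saddle points in the limit (Lee et al., 2016). However, Du et al. (2017) show that this can take exponential time. They conclude that perturbations are needed for efficiency, and they expect the same obstruction for stochastic gradients. This leaves the following question.

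**Question 1.** *Can a policy gradient method that only accumulates its own gradient estimates reach a SOSP with polynomially many samples, for every smooth policy class?*

### 1.1 Our Work

We show that the answer is yes, and that momentum makes the difference.

- **With momentum, polynomially many samples suffice** (Theorem 1). No lower bound on the noise is assumed, and no vector is added to the gradient estimate.
- **Without momentum, exponentially many can be necessary** (Theorem 2). This holds for all batch sizes and all step-sizes in a bounded range, including random and adaptive ones.

Theorem 1 is not limited to RL. To our knowledge, even for exact gradients, it is the first polynomial second-order guarantee for an unperturbed momentum method on general smooth non-concave objectives. The degree of our polynomial is very large, and it does not compete with the rates of perturbed or Hessian-based methods. The contribution is the passage from exponential to polynomial.

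### 1.2 Paper Organization

Section 2 describes the algorithm and the assumptions. Section 3 defines SOSPs and gives the hard example. Section 4 states the results and derives Theorem 1 from four propositions. Section 5 discusses related and future work. The appendices contain all remaining proofs.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\lambda_{\max}$ for the largest eigenvalue. The letter $C$ denotes an absolute constant that may change between occurrences. Differential entropy is denoted by $\mathrm{Ent}$.

## 2 Policy Gradient Methods and Some Standard Assumptions

### 2.1 Reinforcement Learning

Consider a Markov decision process with horizon $h$, discount $\gamma\in(0,1)$ and rewards in $[0,R_{\max}]$. A policy $\pi_\theta$, $\theta\in\mathbb R^p$, generates a trajectory $\tau$ with density $P_\theta(\tau)=\prod_{i<h}\pi_\theta(a_i|s_i)$. The reference measure contains the initial distribution and the transitions, and does not depend on $\theta$. With $R(\tau)=\sum_{i<h}\gamma^iR(s_i,a_i)$, the goal is to maximize
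$$J(\theta)=\mathbb E_{\tau\sim P_\theta}[R(\tau)].$$

### 2.2 Policy Gradient Methods

Let $S(\theta,\tau)=\nabla\log P_\theta(\tau)$. The REINFORCE estimator is $g(\theta,\tau)=R(\tau)S(\theta,\tau)$. At iteration $k$, draw a batch $\mathcal D_k$ of $B$ independent trajectories from $P_{\theta_k}$ and apply the heavy-ball update of Polyak (1964):
$$m_{k+1}=\beta_km_k+\frac{\alpha}{B}\sum_{\tau\in\mathcal D_k}g(\theta_k,\tau),\qquad \theta_{k+1}=\theta_k+m_{k+1}.\tag{1}$$

The coefficients $\beta_k$ are independent and uniform on $[1-2\mu,1-\mu)$. The vectors $\theta_0$ and $m_0$ are independent and uniform on balls of radius $r$, centered at an arbitrary point and at the origin respectively.

### 2.3 Fisher Information Matrix

The Fisher information is $\mathbb E[SS^\top]$. Earlier work bounds it from below in order to obtain the *correlated negative curvature* (CNC) condition of Daneshmand et al. (2018). CNC requires $\mathbb E\langle g,v\rangle^2$ to be bounded away from zero, where $v$ is a top unit eigenvector of $\nabla^2J$. We assume neither condition.

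### 2.4 Standard Assumptions

**Assumption 1.** For all $s,a,\theta$, we have $\pi_\theta(a|s)>0$, $\|\nabla\log\pi_\theta(a|s)\|\le L_1$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le L_2$. Moreover, $\nabla^2\log\pi_\theta(a|s)$ is $L_3$-Lipschitz in $\theta$.

The same conditions appear in Mu and Klabjan (2024) and Khorasani et al. (2025). Our proof uses only the following consequences.

**Definition 1.** Let $P_\theta$ be positive probability densities with respect to a $\sigma$-finite measure, with score $S$. An unbiased estimator $g(\theta,\tau)$ of $\nabla J(\theta)$, where $\tau\sim P_\theta$, is *$M$-regular* if:

1. $\sup J-\inf J\le M$, $\|\nabla^2J\|\le M$, and $\nabla^2J$ is $M$-Lipschitz;
2. $\|g\|\le M$, $\|\nabla_\theta g\|\le M$, and $\nabla_\theta g$ is $M$-Lipschitz in $\theta$;
3. $\|S\|\le M$ and $\|\nabla_\theta S\|\le M$;
4. $\mathbb E[gS^\top]$ is symmetric and positive semidefinite.

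**Lemma 1.** *Under Assumption 1, REINFORCE is $M$-regular for $M\ge5\bar R\bar L^3$, where $\bar R=\max\{1,R_{\max}/(1-\gamma)\}$ and $\bar L=\max\{1,hL_1,hL_2,hL_3\}$.*

If the sampling distribution does not depend on $\theta$, then $S=0$ and conditions 3 and 4 hold automatically. Thus Definition 1 also covers ordinary stochastic gradients and exact gradients.

## 3 Second-Order Stationary Point

**Definition 2.** A point $\theta$ is an *$(\epsilon,\kappa)$-SOSP* if $\|\nabla J(\theta)\|\le\epsilon$ and $\lambda_{\max}(\nabla^2J(\theta))\le\kappa$.

Yang et al. (2021) take $\kappa=\sqrt{\chi\epsilon}$, where $\chi$ is the Lipschitz constant of the Hessian. Their strict saddle assumption places such points near local maxima. Under that assumption, our result gives the same conclusion.

The next example is a simplified policy version of the chain of saddle points in Du et al. (2017).

**Example 1.** Fix smooth even functions $\psi,\sigma$ that are nondecreasing in $|x|$ and constant for $|x|\ge3$. Require $\psi\le5$, $\psi(x)=x^2$ for $|x|\le2$, $\sigma(x)=0$ for $|x|\le1$, and $\sigma(x)=1$ for $|x|\ge2$. Writing $\theta^{(i)}$ for the coordinates, put
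$$V(\theta)=\psi(\theta^{(1)})+\sum_{i=2}^p\psi(\theta^{(i)})\big(2\sigma(\theta^{(i-1)})-1\big).$$
Take one state, horizon one, and actions $1$ and $0$ with rewards $1$ and $0$. Let
$$J(\theta)=\pi_\theta(1)=\frac12+\frac{V(\theta)}{20p}\in\Big[\frac14,\frac34\Big].$$
Assumption 1 holds with absolute constants. The Fisher information has rank at most one. At the origin, the Hessian has a positive eigenvalue and every sampled gradient is zero.

## 4 Main Result and Technique Overview

**Theorem 1.** *There are absolute constants $c$ and $M_0$ with the following property. Let $\epsilon,\kappa,\delta,r\in(0,1]$. Let $M\ge\max\{M_0,p,1/\kappa,1/\delta\}$ be an integer such that the estimator is $M$-regular. Run (1) with*
$$\mu=M^{-10},\qquad\alpha=\mu/M,\qquad B\ge M^c\epsilon^{-2},\qquad K\ge B+M^{10}\ln(1/r).$$
*If $t$ is independent and uniform on $\{0,\dots,K-1\}$, then $\theta_t$ is an $(\epsilon,\kappa)$-SOSP with probability at least $1-\delta$.*

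*In particular, under Assumption 1 the number of trajectories needed is at most*
$$\mathrm{poly}\big(p,\bar R,\bar L,1/\kappa,1/\delta\big)\cdot\epsilon^{-4}\cdot\big(1+\ln(1/r)\big).$$

**Theorem 2.** *Run REINFORCE without momentum on Example 1, from any $\theta_0\in[-\frac12,\frac12]^p$. Allow arbitrary batch sizes, or exact gradients, and arbitrary step-sizes $\alpha_k\in[0,p]$, possibly random and adaptive. If $\epsilon,\kappa<1/(10p)$, then no iterate $\theta_k$ with $k<2^{p-1}$ is an $(\epsilon,\kappa)$-SOSP.*

**Remark 1.** Take $\epsilon=\kappa=1/(20p)$ in Example 1, and draw $\theta_0$ from the ball of radius $1/2$ about the origin. Momentum then reduces the cost from $2^{p-1}$ to $\mathrm{poly}(p)$. Our proof gives $c=10^4$; we chose every exponent for ease of checking.

**Remark 2.** The random coefficient does not restore CNC. In Example 1, a coordinate that is zero in both $\theta_0$ and $m_0$ stays zero forever. The only random vectors supplied by the algorithm are $\theta_0$ and $m_0$, and their radius $r$ may be exponentially small.

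### 4.1 Technique Overview

While gradient ascent waits at one saddle point, it can contract the coordinate that it will need at the next. The waiting times then multiply. In contrast, for a fixed batch, update (1) multiplies volume in $(\theta,m)$-space by exactly $\beta_k^p$, whatever the curvature. Friction therefore removes only $\mathcal O(p\mu)$ entropy per step.

We split the unwanted iterations into three cases.

**Case I: Large Gradient.** An energy inequality shows that these iterations are rare.

**Case II: Noisy Saddle Point.** Noise or velocity in a direction of positive curvature would be amplified, contradicting the energy inequality. These iterations are also rare.

**Case III: Silent Saddle Point.** This is the main case. We show that the state at the end of a short run carries information about the random choices made during the run. Such runs produce entropy. The total entropy is bounded and friction removes little, so these runs are rare too.

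#### 4.1.1 Bounds on Each Case

From now on, assume the hypotheses of Theorem 1 with $c=10^4$ and $M_0$ sufficiently large. For the analysis, continue the iteration beyond time $K$. Set
$$N=1/\mu=M^{10},\qquad W=N^3,\qquad\zeta=N^{-150},$$
so that $B\ge N^{1000}$. Write $z_k=(\theta_k,m_k)$ and $f=\alpha J$, and define
$$G_k(\theta)=\frac\alpha B\sum_{\tau\in\mathcal D_k}g(\theta,\tau),\qquad A(\theta)=\alpha\,\mathbb E[\nabla_\theta g],\qquad F(\theta)=\alpha\,\mathbb E[gS^\top].$$
Differentiating $\nabla J=\mathbb E[g]$ gives
$$H(\theta):=\nabla^2f(\theta)=A(\theta)+F(\theta).$$
Hence $A$ is symmetric. Each of $G_k$, $\nabla G_k$, $H$ and $A$ has norm at most $\mu$, and $\nabla G_k$ and $H$ are $\mu$-Lipschitz. Since $\int|P_\theta-P_{\theta'}|\le M\|\theta-\theta'\|$, the map $A$ is Lipschitz with constant $\mu(1+M)\le1$.

**Proposition 1 (Case I).** *We have $\|m_k\|\le1$ for all $k$. For $0\le j\le K$,*
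$$\mathbb E\|m_{t+j}\|^2+\mathbb E\|\nabla f(\theta_{t+j})\|^2\le CN/B.$$

**Proposition 2 (Case II).** *Let $\Pi$ project onto the eigenvectors of $H(\theta_t)$ with eigenvalue at least $N^{-2}$. For $W\le j\le2W$,*
$$\mathbb E\|\Pi m_{t+j}\|\le N^{-200}/\sqrt B,\qquad\mathbb E\|\Pi F(\theta_t)\|\le N^{-200}.$$

Case III needs some definitions. Let $\mathcal B$ be the set of curvature scales $b=2^i\mu/(2M^2)\le\mu$, $i\ge0$, so that $|\mathcal B|\le C\ln M$. For $b\in\mathcal B$ put
$$T=\big\lceil12\ln N/\sqrt b\,\big\rceil,\qquad\text{so that}\quad T+1\le CM^6\ln M\le M^7.$$

A *block* is a tuple $w=(z_0;\beta_0,\dots,\beta_T;\mathcal D_0,\dots,\mathcal D_T)$, with time counted from its start. It determines $z_1,\dots,z_{T+1}$ through (1). Each step is invertible, so $z_{T+1}$ can replace $z_0$ as a coordinate. The likelihood of the block is
$$\Lambda(w)=\prod_{j=0}^T\prod_{\tau\in\mathcal D_j}P_{\theta_j}(\tau).$$

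Cut $[1-2\mu,1-\mu)$ into half-open intervals of length $N^{-4}$. Two numbers are *companions* if they lie in the same interval and differ by a nonzero multiple of $N^{-5}$. Each number has $N-1$ companions.

- A *left companion* of $w$ replaces $\beta_0$ by a companion and keeps $z_0$.
- A *right companion* of $w$ replaces $\beta_T$ by a companion and keeps $z_{T+1}$.

Both operations keep all other coefficients and all batches.

Given a grid of half-open cubes of diameter $\zeta$ in $\mathbb R^p$, call $w$ *$b$-silent* if:

- **(S1)** $b\le\lambda_{\max}(A(\theta_0))<2b$, and $\|\nabla G_j(\theta_0)-A(\theta_0)\|\le\zeta$ for all $j\le T$;
- **(S2)** $\theta_0,\dots,\theta_T$ lie in one cube;
- **(S3)** every left or right companion $w'$ satisfies $\Lambda(w')\ge\Lambda(w)/2$.

**Proposition 3 (Reduction to Case III).** *For some translate of the grid, the following event has probability at most $CM^{-3}$: we have $\lambda_{\max}(\nabla^2J(\theta_t))>\kappa$, and there is no $b\in\mathcal B$ for which the block starting at time $t+W$ is $b$-silent.*

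**Proposition 4 (Case III).** *For every translate of the grid and every $b\in\mathcal B$, the block starting at time $t+W$ is $b$-silent with probability at most $CM^{-3/2}\sqrt{\ln M}$.*

#### 4.1.2 Proof of Theorem 1

By Proposition 1 and Markov's inequality,
$$\mathbb P\big(\|\nabla J(\theta_t)\|>\epsilon\big)\le\frac{CN}{B\alpha^2\epsilon^2}\le M^{-3}.$$
Choose the grid from Proposition 3 and sum Proposition 4 over $\mathcal B$. This gives
$$\mathbb P\big(\lambda_{\max}(\nabla^2J(\theta_t))>\kappa\big)\le CM^{-3}+CM^{-3/2}(\ln M)^{3/2}.$$
For $M\ge M_0$, the two bounds sum to at most $1/M\le\delta$. The algorithm uses at most $BK$ samples, and Lemma 1 gives the last claim. ∎

## 5 Related Work and Future Work

### 5.1 First-Order Measurement

REINFORCE finds a point with gradient norm at most $\epsilon$ using $\widetilde{\mathcal O}(\epsilon^{-4})$ samples (Yuan et al., 2022). Variance reduction lowers this to $\mathcal O(\epsilon^{-3})$ (Shen et al., 2019). Paczolay et al. (2026) prove lower bounds of both orders in the corresponding black-box feedback models. These guarantees do not exclude saddle points.

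### 5.2 Second-Order Measurement

Table 1 compares guarantees for policy optimization.

| Method | Needed beyond smoothness | Samples |
|---|---|---|
| Zhang et al. (2020) | Fisher lower bound, periodically enlarged steps | $\widetilde{\mathcal O}(\epsilon^{-9})$ |
| Mu and Klabjan (2024) | CNC-type condition | $\widetilde{\mathcal O}(\epsilon^{-6.5})$ |
| Yang et al. (2021) | Fisher lower bound, strict saddle property | $\widetilde{\mathcal O}(\epsilon^{-4.5})$ |
| Khorasani et al. (2025) | Hessian-vector products, cubic subproblems | $\widetilde{\mathcal O}(\epsilon^{-3})$ |
| No momentum (Theorem 2) | Random initialization allowed | at least $2^{p-1}$ |
| **Momentum (Theorem 1)** | Nonnegative rewards, random initialization and coefficient | $\mathrm{poly}(p,1/\epsilon)$ |

*Table 1: Cost of finding an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP with constant probability. The lower bound holds for $\epsilon=1/\mathrm{poly}(p)$.*

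In general optimization, polynomial guarantees for gradient methods use injected or dispersive noise (Ge et al., 2015; Jin et al., 2017; Fang et al., 2019), or CNC (Daneshmand et al., 2018). For momentum methods, Jin et al. (2018) use perturbations and Wang et al. (2020) use CNC. Without these, O'Neill and Wright (2019) and Sun et al. (2019) prove that heavy-ball methods avoid strict saddle points asymptotically. O'Neill and Wright also compute escape rates for quadratics.

Several ideas in our proof come from elsewhere.

- Comparing two trajectories to show that trapped points form a thin set is due to Jin et al. (2017).
- The constant volume contraction of momentum is classical; see França et al. (2020).
- Entropy production as a divergence between forward and backward paths appears in Kawai et al. (2007).
- The link between hyperbolicity, entropy and expansion goes back to Furstenberg (1963) and Margulis (1973). Lemma 3 is a ping-pong argument with cones.
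- The final count in Appendix F follows the mass-transport argument on trees (Häggström, 1997).

### 5.3 Future Work

Our proof needs a random coefficient and a random initial velocity. It does not cover a fixed $\beta$ or $m_0=0$. Condition 4 of Definition 1 can fail when a baseline is subtracted from the return. It also remains open whether the dependence on $p$ can be made logarithmic, and what the best exponent of $1/\kappa$ is.

## 6 Conclusion

With degenerate noise, REINFORCE can spend exponential time at saddle points. Heavy-ball momentum with a slightly randomized coefficient makes the cost polynomial for every smooth policy class. The same holds for ordinary stochastic and exact gradients, so efficient escape does not require perturbing the gradient.

## Appendix A: Table of Notations

| Symbol | Meaning |
|---|---|
| $N,\ \mu,\ \alpha$ | $M^{10},\ 1/N,\ \mu/M$ |
| $W,\ \zeta$ | $N^3,\ N^{-150}$ |
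| $f,\ H,\ G_k$ | Scaled objective, its Hessian, scaled batch gradient |
| $A,\ F$ | Mean sample Jacobian, and $H-A\succeq0$ |
| $b,\ T$ | Curvature scale and block length |
| $\nu_k$ | Noise $G_k(\theta_k)-\nabla f(\theta_k)$ |
| $\mathbf S_k$ | Batch score $\sum_{\tau\in\mathcal D_k}S(\theta_k,\tau)$ |

Given the past and $\beta_k$, both $\nu_k$ and $\mathbf S_k$ are sums of independent centered vectors. Hence
$$\mathbb E\|\nu_k\|^2\le1/B,\qquad\mathbb E\|\mathbf S_k\|^2\le BM^2,\qquad\mathbb E\|\mathbf S_k\|^4\le3B^2M^4.\tag{2}$$

## Appendix B: Some Lemmas

**Proof of Lemma 1.** The norms of $S$ and $\nabla S$, and the Lipschitz constant of $\nabla S$, are at most $\bar L$. Also $0\le R\le\bar R$. This gives conditions 2 and 3, and justifies differentiation under the integral. We obtain $\nabla J=\mathbb E[RS]$ and $\nabla^2J=\mathbb E[R(SS^\top+\nabla S)]$.

The last integrand has norm at most $2\bar R\bar L^2$ and is $3\bar R\bar L^2$-Lipschitz. Together with $\int|P_\theta-P_{\theta'}|\le\bar L\|\theta-\theta'\|$, this gives condition 1. Finally, $\mathbb E[gS^\top]=\mathbb E[RSS^\top]\succeq0$. ∎

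The difference of two runs with the same batches and coefficients evolves by matrices of the form
$$X(\beta,A)=\begin{pmatrix}I+A&\beta I\\A&\beta I\end{pmatrix}.$$

**Lemma 2.** *Fix $b\in\mathcal B$ and a symmetric matrix $A$ with spectrum in $[-2\mu,3b]$. Let $Y$ be a product of at most $T$ matrices $X(\beta_j,A)$ with $\beta_j\in[1-2\mu,1]$, or the inverse of such a product.*

*(a) We have $\|Y\|\le N^{25}$. If $U$ is spanned by eigenvectors of $A$ with eigenvalue at most $T^{-2}$, then $Y$ has norm at most $CT$ on $U\times U$.*

*(b) Replacing $A$ in the $j$-th factor by $A+E_j$, with $\|E_j\|\le2\zeta$ for all $j$, changes $Y$ by at most $N^{-99}$.*

*(c) If there are exactly $T$ factors, the upper-left block of $Y$ is $\Phi(A)$, where $\Phi$ is a polynomial with nonnegative coefficients, $\Phi(0)=1$ and $\Phi(b/2)\ge N^8$.*

**Proof.** (a) Consider one eigenvalue $\lambda$ and put $\omega=\max\{\sqrt{|\lambda|},1/T\}$. After scaling the first coordinate by $\omega$, each factor becomes
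$$I+\begin{pmatrix}0&\omega\\\lambda/\omega&0\end{pmatrix}+\mathcal O(\mu).$$

- If $\lambda\le-T^{-2}$, the middle matrix is skew, so the singular values are $1+\mathcal O(\mu)$.
- If $|\lambda|\le T^{-2}$, they are $1+\mathcal O(1/T)$.
- If $\lambda\ge T^{-2}$, they are $1\pm\sqrt\lambda+\mathcal O(\mu)$. These lie in $[e^{-2\sqrt b},e^{2\sqrt b}]$, because $\mu\le2M^{-4}\sqrt b$.

Undoing the scaling costs a factor of at most $T$. Since $\mu T\le M^{-3}$ and $Te^{2\sqrt bT}\le N^{25}$, both bounds follow.

(b) Each factor, and each inverse factor, changes by at most $4\zeta$. Expand the product and apply (a) to each unperturbed stretch. The change is at most $N^{25}\big((1+4\zeta N^{25})^T-1\big)\le N^{-99}$.

(c) For scalar $A=\lambda$, the entries of the forward product are polynomials in $\lambda$ with nonnegative coefficients. Its determinant is $d=\prod_j\beta_j\in[\frac12,1]$, and its diagonal entries at $\lambda=0$ are $1$ and $d$. The upper-left entry of its inverse is its lower-right entry divided by $d$. This gives the first two claims.

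For $\lambda\ge0$, we have $X(\beta,\lambda)\ge\beta\left(\begin{smallmatrix}1&1\\\lambda&1\end{smallmatrix}\right)$ entrywise. At $\lambda=b/2$, both diagonal entries of the product are therefore at least
$$\tfrac14\big(1+\sqrt{b/2}\big)^T\ge\tfrac14e^{0.7\sqrt bT}\ge N^8.\qquad∎$$

## Appendix C: Proof of Proposition 1

The bound $\|m_{k+1}\|\le(1-\mu)\|m_k\|+\mu$ gives $\|m_k\|\le1$. By smoothness and the identity $\nabla f(\theta_k)=m_{k+1}-\beta_km_k-\nu_k$,
$$\begin{aligned}f(\theta_{k+1})-f(\theta_k)&\ge\langle\nabla f(\theta_k),m_{k+1}\rangle-\tfrac\mu2\|m_{k+1}\|^2\\&\ge\tfrac12\|m_{k+1}\|^2-\tfrac{1-\mu}2\|m_k\|^2-\langle\nu_k,m_{k+1}\rangle.\end{aligned}$$
Moreover, $\mathbb E\langle\nu_k,m_{k+1}\rangle=\mathbb E\|\nu_k\|^2\le1/B$. Summing over $k<2K$ and using $K\ge B$ gives
$$\frac\mu2\sum_{k=0}^{2K}\mathbb E\|m_k\|^2\le\mu+\frac12+\frac{2K}B\le\frac{3K}B.$$
Divide by $K$ to bound $\mathbb E\|m_{t+j}\|^2$. The bound on the gradient follows from $\|\nabla f(\theta_k)\|^2\le3(\|m_{k+1}\|^2+\|m_k\|^2+\|\nu_k\|^2)$. ∎

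## Appendix D: Proof of Proposition 2

Choose an orthonormal eigenbasis of $H(\theta_t)$ measurably. Let $v$ be one of its vectors, with eigenvalue $\lambda$. When $\lambda<N^{-2}$, replace $(v,\lambda)$ by $(0,N^{-2})$. Put $y_j=\langle v,m_{t+j}\rangle$, $q_j=\langle v,\nabla f(\theta_{t+j})\rangle$ and $\bar\beta=\mathbb E\beta_0$. Then
$$y_{j+1}=\bar\beta y_j+q_j+\xi_j,\qquad q_{j+1}=q_j+\lambda y_{j+1}+e_j.$$
Here $\xi_j=(\beta_{t+j}-\bar\beta)y_j+\langle v,\nu_{t+j}\rangle$ has conditional mean zero. Since $H$ is Lipschitz,
$$|e_j|\le\|m_{t+j+1}\|\sum_{i=1}^{j+1}\|m_{t+i}\|.$$
Proposition 1 therefore gives $\mathbb E|e_j|\le CN^4/B$ for $j<3W$.

**The unstable coordinate.** By the intermediate value theorem, some $\omega\in(\lambda,1)$ satisfies $(1+\omega)(\omega-\lambda)=\bar\beta\omega$. Set $u_j=q_j+(\omega-\lambda)y_j$. Substitution gives
$$u_{j+1}=(1+\omega)u_j+\omega\xi_j+e_j,\tag{3}$$
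$$y_{j+1}=(1-\lambda/\omega)y_j+(u_{j+1}-u_j-e_j)/\omega.\tag{4}$$
By (3) and Jensen's inequality, $\mathbb E|u_{j+1}|\ge(1+N^{-2})\mathbb E|u_j|-\mathbb E|e_j|$. Iterating $W$ times, we obtain for $j\le2W$
$$\mathbb E|u_j|\le Ce^{-N/2}\sqrt{N/B}+CN^7/B\le N^{-490}/\sqrt B.$$

**The velocity.** In (4), we have $0\le1-\lambda/\omega\le1-N^{-2}$ and $1/\omega\le N^2$. Hence, for $W\le j\le2W$,
$$\mathbb E|y_j|\le Ce^{-N}\sqrt{N/B}+6N^{-485}/\sqrt B\le N^{-484}/\sqrt B.$$

**The noise.** Let $Z=\langle v,\nu_t\rangle$. Averaging over $\beta_t$ and using (3) gives $\mathbb E|Z|\le\mathbb E|\xi_0|\le N^{-487}/\sqrt B$. Independence within the batch and symmetry of $F$ give $F(\theta_t)v=\mathbb E[Z\mathbf S_t\mid\theta_t]$. By Cauchy–Schwarz and (2),
$$\mathbb E\|F(\theta_t)v\|\le(\mathbb E|Z|)^{1/2}\big(\mathbb EZ^2\cdot\mathbb E\|\mathbf S_t\|^4\big)^{1/4}\le N^{-243}.$$

Summing the last two bounds over the $p\le N$ basis vectors proves the proposition. ∎

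## Appendix E: Proof of Proposition 3

Consider the following events, where $k$ ranges over $t+W\le k\le t+W+M^7$:

1. $\sum_{j=1}^{2W}\|m_{t+j}\|\le N^{-200}$ and $\|\Pi F(\theta_t)\|\le N^{-160}$;
2. $\|m_k\|\le N/\sqrt B$ and $\|\Pi m_k\|\le N^{-100}/\sqrt B$;
3. $\|\nabla G_k(\theta_k)-A(\theta_k)\|\le N^{-160}$ and $\|\mathbf S_k\|\le MN\sqrt B$;
4. $\theta_t,\dots,\theta_{t+2W}$ lie in one cube.

The matrix in event 3 has expected squared Frobenius norm at most $p\mu^2/B$. By this, (2), Propositions 1 and 2, and Markov's inequality, events 1–3 fail with total probability at most $CM^7/N=CM^{-3}$.

A uniformly translated grid cuts a set of diameter $N^{-200}$ with probability at most $p^{3/2}N^{-200}/\zeta\le N^{-49}$. So for some fixed translate, all four events hold with probability at least $1-CM^{-3}$. Assume that they hold and that $\lambda_{\max}(\nabla^2J(\theta_t))>\kappa$.

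**(S1) and (S2).** Define
$$\bar A=H(\theta_t)-(I-\Pi)F(\theta_t)(I-\Pi).$$
Then $\|\bar A-A(\theta_t)\|\le2N^{-160}$. The matrix $\bar A$ commutes with $\Pi$ and equals $H(\theta_t)$ on the range of $\Pi$. Because $F\succeq0$, its eigenvalues on the kernel of $\Pi$ are at most $N^{-2}$.

In particular, $\lambda_{\max}(\bar A)>\alpha\kappa\ge\mu/M^2$. By event 1, $\lambda_{\max}(A(\theta_{t+W}))\in[b,2b)$ for some $b\in\mathcal B$, and the spectrum of $\bar A$ lies in $[-2\mu,3b]$. Use this $b$, and count time from $t+W$.

Events 1 and 3 give (S1), and event 4 gives (S2). Events 1 and 3 also give
$$\|\nabla G_j(\theta)-\bar A\|\le\zeta\qquad\text{whenever }\|\theta-\theta_j\|\le\zeta.\tag{5}$$

**(S3).** Let $D=N^{-2}/\sqrt B$. We claim that every companion satisfies $\|\theta_j'-\theta_j\|\le D$ for all $j\le T$.

For a left companion, the difference of the pairs $(\theta_0,\beta_0m_0)$ is $(0,(\beta_0'-\beta_0)m_0)$. For a right companion, the difference of the pairs $(\theta_T,m_T)$ is $(0,(\beta_T/\beta_T'-1)m_T)$. By event 2, either vector has norm at most $2N^{-3}/\sqrt B$. Its component in the range of $\Pi$ has norm at most $2N^{-104}/\sqrt B$.

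Propagate the difference forward in the first case and backward in the second. As long as all differences computed so far have norm at most $D$, (5) applies to the next step. By Lemma 2(a,b), the next difference then has norm at most
$$\frac2{\sqrt B}\Big(CTN^{-3}+N^{25}N^{-104}+N^{-99}N^{-3}\Big)\le D.$$
This proves the claim by induction. Taylor's formula and event 3 now give
$$|\ln\Lambda(w')-\ln\Lambda(w)|\le M^7\big(MN\sqrt B\,D+BMD^2\big)\le2M^{-2}\le\ln2.\qquad∎$$

## Appendix F: Proof of Proposition 4

Fix $b$ and the grid. A *chain* of length $n$ is a sequence $w_0,\dots,w_n$ of $b$-silent blocks in which each block is a companion of the preceding one, alternately left and right. Blocks may repeat.

### F.1 Chains Have Bounded Length

**Lemma 3.** *Fix the coefficients and batches of a block. For Lebesgue-almost every $z_0$, the chains that start at this block have bounded length.*

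**Proof.** Left companions share $\theta_0$, and right companions share $\theta_T$. By (S2), a chain stays in one cube. There are countably many cubes, so we may fix the cube and the side of the first move.

Let $A$ be the matrix in (S1) for one silent block in this cube with the given batches. Then $\|\nabla G_j-A\|\le2\zeta$ throughout the cube.

**Step 1: a recurrence.** Call $(\theta_0,\beta_0m_0)$ the left end of a block, and $(\theta_T,m_T)$ its right end. A move keeps the position at the corresponding end. It multiplies the velocity there by a number $\varrho$ with
$$N^{-5}\le|1-\varrho|\le2N^{-4}.$$
We regard a chain as crossing its blocks in alternating directions, leaving each block at the end where the next move occurs.

Compare two chains of length $n$ that use the same sequence of coefficients. Let $x_i$ be their difference on entering block $i$, with position component $y_i$. Let $x_i'$ be their difference on leaving it; its position component is $y_{i+1}$. The cube is convex, so Lemma 2(b) gives
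$$\|x_i'-Y_ix_i\|\le N^{-99}\|x_i\|.$$
Here $Y_i$ alternates between $X(\beta_{T-1},A)\cdots X(\beta_1,A)X(1,A)$ and its inverse. Also $x_{i+1}=\varrho_ix_i'+(1-\varrho_i)(y_{i+1},0)$. Since $Y_{i+1}Y_i=I$ and $\|Y_{i+1}\|\le N^{25}$,
$$\big\|x_{i+1}'-\varrho_ix_i-(1-\varrho_i)Y_{i+1}(y_{i+1},0)\big\|\le N^{-70}\big(\|x_i\|+\|x_{i+1}\|\big).\tag{6}$$

**Step 2: a spectral gap.** At most $p-1$ eigenvalues of $A$ are below $b$. So some interval $(\lambda_-,\lambda_+)\subset(b/2,b)$ of length $b/(2p)$ contains no eigenvalue. Let $\Pi_+$ project onto the eigenvectors with eigenvalue at least $\lambda_+$, and let $\Pi_-=I-\Pi_+$.

Let $\Phi_i$ be the polynomial of Lemma 2(c) for $Y_i$, and put $\Gamma_i=\Phi_i(\lambda_+)\ge N^8$. On the range of $\Pi_+$, we have $\Phi_i(A)\succeq\Gamma_iI$. By convexity,
$$\Phi_i(\lambda_-)\le1+\frac{\lambda_-}{\lambda_+}\Gamma_i\le\Big(1-\frac1{4p}\Big)\Gamma_i.$$
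At negative eigenvalues, $|\Phi_i|\le CT$ by Lemma 2(a). Hence $\|\Phi_i(A)\Pi_-\|\le(1-\frac1{4p})\Gamma_i$.

**Step 3: an invariant cone.** Suppose that $x_0=(y_0,0)$, with $y_0$ parallel to a fixed top eigenvector $v$ of $A$. Put $a_i=\|\Pi_+y_i\|$. We claim that
$$\|\Pi_-y_i\|\le a_i,\qquad\|x_i\|\le N^{30}a_i,\qquad a_i\ge N^2a_{i-1}\ \ (i\ge1).\tag{7}$$
This is clear for $i=0$. It holds for $i=1$ because $\|y_1-\Phi_0(A)y_0\|\le N^{-99}a_0$ and $\|x_1\|\le2N^{25}a_0$.

Assume (7) for $i$ and $i+1$. The position component of (6) gives
$$\big\|y_{i+2}-(1-\varrho_i)\Phi_{i+1}(A)y_{i+1}\big\|\le3a_i+2N^{-40}a_{i+1}\le a_{i+1}.$$
With $\Gamma=|1-\varrho_i|\,\Gamma_{i+1}\ge N^3$, it follows that
$$a_{i+2}\ge(\Gamma-1)a_{i+1},\qquad\|\Pi_-y_{i+2}\|\le\Big(\Gamma-\frac\Gamma{4p}+1\Big)a_{i+1}\le a_{i+2}.$$
Finally, (6) gives $\|x_{i+2}\|\le2\|x_{i+1}'\|\le N^{29}a_{i+1}$. This proves (7).

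**Step 4: counting.** Both chains stay in the cube, so $a_n\le1$. Hence $\|y_0\|\le N^{-2n}$.

Fix a line parallel to $(v,0)$. For each sequence of coefficients, the entry states on this line that admit a chain of length $n$ form a set of diameter at most $N^{-2n}$. There are at most $N^n$ sequences, so their union has one-dimensional measure at most $N^{-n}$.

By Fubini's theorem, the entry states that admit chains of every length form a null set. The entry state is a diffeomorphic image of $z_0$, which completes the proof. ∎

### F.2 Entropy Production

For fixed $\beta_k$ and $\mathcal D_k$, update (1) is a diffeomorphism with Jacobian determinant $\beta_k^p$. Also, $\theta_k=\theta_{k+1}-m_{k+1}$ can be recovered without knowing the batch. It follows that $z_k$ has a density $\varphi_k$, with $\sup\varphi_{k+1}\le(1-2\mu)^{-p}\sup\varphi_k$. Its support is bounded, so
$$\Sigma_k=\mathrm{Ent}(z_k)-pk\,\mathbb E\ln\beta_0$$
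is finite.

Let $\mathbf P$ be the law of the block starting at a fixed time $k$. We use the uniform law as the reference measure for the coefficients. In the coordinates $(z_0,\beta,\mathcal D)$, the density of $\mathbf P$ is $\varphi_k(z_0)\Lambda(w)$.

Define $\mathbf Q$ by the density $\varphi_{k+T+1}(z_{T+1})\Lambda(w)$ in the coordinates $(z_{T+1},\beta,\mathcal D)$. In these coordinates, $\theta_j$ depends only on batches with index greater than $j$. Integrating out $\mathcal D_0,\mathcal D_1,\dots$ in this order shows that $\mathbf Q$ is a probability measure. A change of variables gives
$$\mathrm{KL}(\mathbf P\,\|\,\mathbf Q)=\mathbb E\ln\frac{\varphi_k(z_0)}{\varphi_{k+T+1}(z_{T+1})\prod_j\beta_j^p}=\Sigma_{k+T+1}-\Sigma_k.\tag{8}$$

The same identity for a single step shows that $\Sigma_k$ is nondecreasing. Since $\|m_k\|\le1$ and $\theta_k$ lies in a fixed ball of radius $k+1$,
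$$\Sigma_{2K}-\Sigma_0\le p\ln\frac{2K+1}{r^2}+8p\mu K\le11p\mu K.$$
Averaging over $t$ and telescoping, we obtain
$$\mathbb E\big[\Sigma_{t+W+T+1}-\Sigma_{t+W}\big]\le11p\mu(T+1)\le CM^{-3}\ln M.\tag{9}$$

### F.3 Proof of Proposition 4

For a silent block $w$, let $\ell_L(w)$ be the supremum of the lengths of chains from $w$ whose first move is left. It is zero if no such move exists. Define $\ell_R(w)$ in the same way for right moves. Both functions are measurable, since each block has finitely many companions. By Lemma 3, the sets
$$\mathcal E_L=\{w\text{ silent}:\ell_L(w)\le\ell_R(w)<\infty\},\qquad\mathcal E_R=\{w\text{ silent}:\ell_R(w)<\ell_L(w)<\infty\}$$
cover the silent blocks up to a $\mathbf P$-null set.

If silent blocks $w,w'$ are left companions, then $\ell_L(w)\ge1+\ell_R(w')$ and $\ell_L(w')\ge1+\ell_R(w)$. If both were in $\mathcal E_L$, we would have
$$\ell_R(w)\ge\ell_L(w)>\ell_R(w')\ge\ell_L(w')>\ell_R(w),$$
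which is impossible.

So each class of $N$ mutual left companions contains at most one block of $\mathcal E_L$. The blocks in a class share $z_0$. By (S3), that one block carries at most a fraction $2/N$ of the total density of its class. Cycling through companions preserves the reference measure, and therefore $\mathbf P(\mathcal E_L)\le2/N$.

The same argument applies to right companions, which share $z_{T+1}$. It gives $\mathbf Q(\mathcal E_R)\le2/N$. By Pinsker's inequality,
$$\mathbf P(w\text{ is silent})\le\frac4N+\sqrt{\tfrac12\mathrm{KL}(\mathbf P\,\|\,\mathbf Q)}.$$
Average over $k=t+W$, and apply (8), (9) and Jensen's inequality. ∎

## Appendix G: Proof of Theorem 2

Action $1$ yields the estimate $\nabla J/\pi_\theta(1)$, and action $0$ yields zero. So the batch estimate is $U_k\nabla J(\theta_k)$ for some $U_k\in[0,4]$. For exact gradients, $U_k=1$. Put $\eta_k=\alpha_kU_k/(10p)\in[0,0.4]$. Whenever $|\theta_k^{(i)}|\le1$,
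$$\theta_{k+1}^{(i)}=(1+\eta_kc_{k,i})\,\theta_k^{(i)},$$
where $c_{k,1}=1$ and $c_{k,i}=2\sigma(\theta_k^{(i-1)})-1\in[-1,1]$ for $i\ge2$.

Let $k_i$ be the first time at which $|\theta_k^{(i)}|>1$. For $i\ge2$, we have $c_{k,i}=-1$ before time $k_{i-1}$, so $k_i\ge k_{i-1}$.

Suppose that $k_p<\infty$, and put $\Theta_i=\sum_{k<k_i}\eta_k$. The inequality $1+x\le e^x$ gives
$$1<\tfrac12e^{\Theta_1},\qquad1<\tfrac12e^{-\Theta_{i-1}}e^{\Theta_i-\Theta_{i-1}}\quad(i\ge2).$$
Hence $\Theta_1>\ln2$ and $\Theta_i>2\Theta_{i-1}$. It follows that $0.4\,k_p\ge2^{p-1}\ln2$, so $k_p\ge2^{p-1}$.

For $k<k_p$, let $i$ be the least index with $|\theta_k^{(i)}|<2$. Then $c_{k,i}=1$.

- If $|\theta_k^{(i)}|\le1$, then $\partial_i^2V(\theta_k)=2$.
- Otherwise $|\partial_iV(\theta_k)|\ge2$, because the terms containing $\psi'$ and $\sigma'$ do not have opposite signs.

Thus $\lambda_{\max}(\nabla^2J(\theta_k))\ge1/(10p)$ or $\|\nabla J(\theta_k)\|\ge1/(10p)$. ∎

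## References

- H. Daneshmand, J. Kohler, A. Lucchi, T. Hofmann. Escaping saddles with stochastic gradients. ICML, 2018.
- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
- C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. COLT, 2019.
- G. França, J. Sulam, D. Robinson, R. Vidal. Conformal symplectic and relativistic optimization. NeurIPS, 2020.
- H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.*, 1963.
- R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT, 2015.
- O. Häggström. Infinite clusters in dependent automorphism invariant percolation on trees. *Ann. Probab.*, 1997.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
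- C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
- R. Kawai, J. Parrondo, C. Van den Broeck. Dissipation: the phase-space perspective. *Phys. Rev. Lett.*, 2007.
- S. Khorasani, S. Salehkaleybar, N. Kiyavash, N. He, M. Grossglauser. Efficiently escaping saddle points for policy optimization. UAI, 2025.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
- G. Margulis. Explicit constructions of concentrators. *Problemy Peredachi Informatsii*, 1973.
- S. Mu, D. Klabjan. On the second-order convergence of biased policy gradient algorithms. ICML, 2024.
- M. O'Neill, S. Wright. Behavior of accelerated gradient methods near critical points of nonconvex functions. *Math. Program.*, 2019.
- G. Paczolay, M. Papini, A. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
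- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- Z. Shen, A. Ribeiro, H. Hassani, H. Qian, C. Mi. Hessian aided policy gradient. ICML, 2019.
- T. Sun, D. Li, Z. Quan, H. Jiang, S. Li, Y. Dou. Heavy-ball algorithms always escape saddle points. IJCAI, 2019.
- J.-K. Wang, C.-H. Lin, J. Abernethy. Escaping saddle points faster with stochastic momentum. ICLR, 2020.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- L. Yang, Q. Zheng, G. Pan. Sample complexity of policy gradient finding second-order stationary points. AAAI, 2021. arXiv:2012.01491.
- R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. AISTATS, 2022.
- K. Zhang, A. Koppel, H. Zhu, T. Başar. Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM J. Control Optim.*, 2020.
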